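# Finite-Sample FDR Control for the Linear Variables of a Model-X Partially Linear Model at a Near-Minimax Tolerance

Claude

*Autonomous unpublished manuscript*

## Abstract

Structure discovery in a partially linear model includes reporting which variables act linearly. Wang et al. (2025) state that their knockoff procedure controls the false discovery rate (FDR) of this report without any separation condition. We show that such a guarantee at level $q$ forces power at most $q$, so a tolerance $\delta$ for nonlinearity is needed. We then control the FDR at tolerance $\delta$ for every sample size, dimension and independent noise law. We assume a known smoothness bound and a known covariate law whose conditional densities are bounded below.

Suppose also that second moments are bounded, at most $n/2$ variables are active, and the linear slopes are detectable. For second-order smoothness and a covariate graph of bounded degree, the power tends to one once

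$$\delta\gg (n\sqrt{s_L})^{-4/9}+\sqrt{s_N/s}\,\big\{\sqrt{\log(es/s_L)}/n\big\}^{4/9}.$$

Here $s_L$ and $s_N$ count the linear and nonlinear variables, and $s=s_L+s_N$. The earlier power theorem requires separation beyond $n^{-2/5}+\sqrt{\log d/n}$ in dimension $d$. For uniform covariates, Gaussian noise and $s\le n^{2/3}$, our rate is minimax within a factor $\log(es)$. It is minimax up to constants when nonlinear variables are few, or when their proportion stays above $q$ by a fixed margin.

## Introduction

A partially linear model (PLM) describes some effects by slopes and the others by smooth curves. The assignment of variables to the two groups is usually unknown. Zhang, Cheng, and Liu (2011) learn it by penalization, and Lian et al. (2014) and Li, Wang, and Nettleton (2019) prove consistent identification in high dimensions. These guarantees are asymptotic.

Knockoffs give finite-sample FDR control for variable selection (Barber and Candès 2015; Candès et al. 2018), including in additive models (Dai, Lyu, and Li 2023). The KI-LAND procedure of Wang et al. (2025) applies them to structure discovery. Their Theorem 1 asserts FDR control for both the selected linear set and the selected nonlinear set. Their Theorem 2 asserts full asymptotic power under incoherence conditions, provided that the nonlinear parts, of smoothness $\alpha$, are much larger than $n^{-\alpha/(2\alpha+1)}+\sqrt{\log d/n}$.

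This paper concerns the linear set. To call a variable linear is to claim that its nonlinear part is absent, which is an equivalence testing problem. Dette and Munk (1998) give an asymptotic test of this kind for one regression function. Hemerik (2025) controls the median false discovery proportion in multiple equivalence testing, and Kania et al. (2025) develop minimax theory for a single imprecise hypothesis.

One nonlinear component can be detected at the rate $n^{-2\alpha/(4\alpha+1)}$ (Ingster 1993; see Härdle, Sperlich, and Spokoiny 2001 for additive models). Butucea and Stepanova (2017) study the selection of nonzero components. Kotekal and Gao (2023) study global detection, where evidence is pooled across components. We know of no earlier work that finds the tolerance at which linear variables can be reported with FDR control.

We propose the *Pooled Linearity Certificate* (PLC). It bounds the total nonlinearity of a candidate set, and hence the number of members whose nonlinearity reaches $\delta$. Our contributions are as follows.

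i) *Finite-sample FDR control.* No useful procedure can dispense with a tolerance (Proposition 1). With one, PLC controls the FDR under Assumptions 1 and 2 on the design and the smoothness, without sparsity or noise moments (Theorem 1).

ii) *Power at a smaller, nearly optimal separation.* Under moment, sparsity and slope conditions, the required separation is polynomially smaller than that of Wang et al. and does not involve $d$ (Theorem 2). With many linear variables it can be smaller than $n^{-1/2}$. Theorem 3 gives lower bounds for all procedures under a uniform design with Gaussian noise and $s\le n^{2/3}$.

## Methodology

### Problem Setup

We observe $n$ independent copies of $(\mathbf x,y)$, where $\mathbf x\in[0,1]^d$ and

$$y=\mu+\sum_{j=1}^d\{\beta_j\phi(x_j)+h_j(x_j)\}+\varepsilon,\qquad \phi(u)=\sqrt{12}\,(u-\tfrac12).\tag{1}$$

The noise $\varepsilon$ is independent of $\mathbf x$ and has an arbitrary law. Each $h_j$ is orthogonal to $1$ and $\phi$ in $L^2[0,1]$, whose norm we write as $\|\cdot\|$.

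Thus $\|h_j\|$ is the distance of the $j$th component from the affine functions. The nonlinear part used by Wang et al. differs from $h_j$ by an affine function and vanishes exactly when $h_j$ does. When comparing rates, we read their signal condition in terms of $\|h_j\|$.

Let

$$\mathcal I_N=\{j:h_j\ne0\},\quad \mathcal I_L=\{j:h_j=0,\ \beta_j\neq0\},\quad \mathcal I_O=\{j:h_j=0,\ \beta_j=0\}.$$

Put $s_L=|\mathcal I_L|$, $s_N=|\mathcal I_N|$, $s=s_L+s_N$ and $\mathcal N_\delta=\{j:\|h_j\|\ge\delta\}$. For a reported linear set $\hat{\mathcal I}$, define

$$\mathrm{FDR}_\delta=\mathbb E\frac{|\hat{\mathcal I}\cap(\mathcal I_O\cup\mathcal N_\delta)|}{|\hat{\mathcal I}|\vee1},\qquad \mathrm{Power}=\mathbb E\frac{|\hat{\mathcal I}\cap\mathcal I_L|}{s_L\vee1}.$$

The ordinary FDR counts every selection outside $\mathcal I_L$ as false. A model is *$\delta$-separated* if $\mathcal I_N=\mathcal N_\delta$, and then the two error rates coincide.

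**Assumption 1 (Design).** The density of $\mathbf x$ is known, and the conditional densities satisfy $p_j(u\mid\mathbf x_{-j})\ge\rho>0$ for all $j$ and all $u\in[0,1]$.

**Assumption 2 (Smoothness).** For a known integer $\alpha\ge2$ and a known $R$, each $h_j$ lies in the Sobolev space of order $\alpha$, with $\|h_j^{(\alpha)}\|\le R$ and $\|h_j\|_\infty\le R$.

Throughout, $q\in(0,1)$, $0<\delta\le R$ and $\gamma=4\alpha/(4\alpha+1)$. The next result, in the spirit of Donoho (1988), shows why both $\delta$ and $R$ are needed.

**Proposition 1.** *Fix $n$, $d$ and a procedure $\hat{\mathcal I}$.*

*i) Fix the design and let $\varepsilon\sim N(0,1)$. If the ordinary FDR is at most $q$ in every model satisfying Assumption 2, then $\mathbb P(\hat{\mathcal I}\neq\emptyset)\le q$ in every such model.*

*ii) Let the design be uniform, and suppose $\mathrm{FDR}_\delta\le q$ for every $R$ and every noise law. Then $\mathbb P(\hat{\mathcal I}\ne\emptyset)\le q$ in every linear model with $s$ active variables whose noise is $N(0,1)$ plus $2\delta$ times a sum of $s$ independent random signs.*

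Power is at most $\mathbb P(\hat{\mathcal I}\neq\emptyset)$. Hence, if a nonlinear variable reported as linear counts as an error, the linear-set FDR assertion in Theorem 1 of Wang et al. is incompatible with power tending to one.

### Weight Construction

We use the known design through the marginal integration weights $w_j(\mathbf x)=1/p_j(x_j\mid\mathbf x_{-j})$ (Linton and Nielsen 1995; Kim, Linton, and Hengartner 1999). For integrable $H$,

$$\mathbb E[w_j(\mathbf x)H(x_j,\mathbf x_{-j},\varepsilon)]=\mathbb E\int_0^1H(u,\mathbf x_{-j},\varepsilon)\,du.\tag{2}$$

Take an undirected graph on $\{1,\dots,d\}$ such that $p_j(\cdot\mid \mathbf x_{-j})$ depends only on the neighbors of $j$. Let $D$ be its maximum degree. The complete graph is always allowed. For a set $A$, put $\Gamma_A=\min(|A|,D+1)/\rho$.

### Score Construction

Split the data into seven folds of size $m=\lfloor n/7\rfloor$, and write $\mathbb P_f$ for the average over fold $f$.

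Fold 1 measures whether a variable is active:

$$Z_j=\rho\sqrt{m/3}\;\mathbb P_1[\tanh(y)\,w_j(\mathbf x)\phi(x_j)],\qquad E_j=2^{-1/2}e^{Z_j^2/4}.\tag{3}$$

Let $\hat S$ contain the $\min(d,n)$ indices with the largest $|Z_j|$.

Fold 2 estimates slopes. Let $y^\circ$ be $y$ clipped to $[-\sqrt m,\sqrt m]$. Put $\hat\beta_j=\mathbb P_2[y^\circ w_j(\mathbf x)\phi(x_j)]$ for $j\in\hat S$, and $\hat\beta_j=0$ otherwise. The residual is

$$\tilde y=y-\sum_j\hat\beta_j\{\phi(x_j)-\mathbb E\phi(x_j)\}.$$

Fold 3 sets the scale of a bounded response:

$$B_0=\min\{t\ge0:\mathbb P_3(|\tilde y|>t)\le\rho/4\},\quad B=100(B_0+R),\quad z=B\tanh(\tilde y/B).\tag{4}$$

Let $P_K$ project onto the piecewise polynomials of degree less than $\alpha$ on $K$ equal cells. Let $1,\phi,\varphi_3,\dots,\varphi_{\alpha K}$ be an orthonormal basis of this space. Define

$$\Phi_K=(\sqrt{\delta/B}\,\phi,\ \varphi_3,\dots,\varphi_{\alpha K}),\qquad \hat\theta_j^{(f)}(K)=\mathbb P_f[z\,w_j(\mathbf x)\Phi_K(x_j)].$$

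The first coordinate of $\Phi_K$ guards against a badly estimated slope, whose image under $\tanh$ could cancel $h_j$.

The Legendre basis on each cell gives $|\Phi_K(u)|^2\le\alpha^2K$. Iterating the Poincaré inequality on each cell gives $\|h_j-P_Kh_j\|\le RK^{-\alpha}$. So with $K(t)=\lceil(2R/t)^{1/\alpha}\rceil$,

$$\|h_j-P_{K(t)}h_j\|\le t/2.\tag{5}$$

### PLC

The screening and certification scores are

$$T_j(t)=\langle\hat\theta_j^{(4)}(K(t)),\hat\theta_j^{(5)}(K(t))\rangle,\qquad U_j=\langle\hat\theta_j^{(6)}(K(\delta)),\hat\theta_j^{(7)}(K(\delta))\rangle.$$

For $1\le k\le\bar k=\lceil\log_2n\rceil$, put $\tau_k=2^kn^{-\gamma/2}$ and

$$C_k=\{j\in\hat S:\ T_j(\tau_l)\le\tau_l^2/200\text{ for all }k\le l\le\bar k\}.$$

Let $A_k$ be the largest subset $A\subseteq C_k$ satisfying

$$E_j\ge\frac{4d}{q|A|}\quad\text{for all }j\in A.\tag{6}$$

This is the self-consistency condition of the e-BH procedure (Wang and Ramdas 2022). It is preserved under unions, so $A_k$ is well defined and $A_1\subseteq A_2\subseteq\cdots$.

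Put $\omega_k=q/\{4k(k+1)\}$ and

$$\Delta_k=\frac{B^2}{m}\left\{\frac{\Gamma_{A_k}}{\omega_k}+\sqrt{\frac{\alpha K(\delta)|A_k|\Gamma_{A_k}}{\rho\,\omega_k}}\right\}.$$

A nonempty $A_k$ is *certified* if

$$\sum_{j\in A_k}U_j+\Delta_k\le\frac{q\,|A_k|\,\delta^2}{800}.\tag{7}$$

For bounded $D$, the margin $\Delta_k$ grows like $\sqrt{|A_k|}$, while the right side grows like $|A_k|$. This is the gain from pooling.

### Algorithm

**Algorithm 1: PLC**

**Input:** the data, the covariate law, $\alpha$, $R$, $\delta$ and $q$.

1. If $e^{-m\rho/16}>q/4$, return $\hat{\mathcal I}_L=\emptyset$.
2. Compute (3), the slopes and (4) from folds 1–3.
3. Form the sets $A_k$ using folds 4 and 5.
4. Check (7) for each $k$ using folds 6 and 7.
5. Return the largest certified set as $\hat{\mathcal I}_L$, or $\emptyset$ if there is none.

## Theoretical Analysis

All proofs are in the Appendix.

### FDR Analysis

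Let $\mathcal F$ be the $\sigma$-field generated by folds 1–3, and put $b_j=\beta_j-\hat\beta_j$. For a fresh observation, define

$$\theta_j(K)=\mathbb E[z\,w_j(\mathbf x)\Phi_K(x_j)\mid\mathcal F],\qquad Q_j(K)=|\theta_j(K)|^2.$$

**Lemma 1 (Scale).** *The event $\mathcal E=\{\mathbb P(|\tilde y|>B_0\mid\mathcal F)\le\rho/2\}$ has probability at least $1-e^{-m\rho/16}$.*

The next lemma shows that bounding the response cannot hide a nonlinearity, whatever the noise law and the slope errors.

**Lemma 2 (Nonlinearity is preserved).** *On $\mathcal E$, the following hold for every $j$.*

*i) $Q_j(K)\le5(\|h_j\|^2+\delta b_j^2/B+b_j^4/B^2)$ for every $K$.*

*ii) If $\|h_j\|\ge t>0$ and $b_j^2\le B\|h_j\|/5$, then $Q_j(K(t))\ge\|h_j\|^2/100$.*

*iii) If $\|h_j\|\ge\delta$, then $Q_j(K(\delta))\ge\delta^2/100$.*

**Lemma 3 (Pooled variance).** *Condition on $\mathcal F$. Fix $A$, $K$ and distinct folds $f,f'\ge4$. Then $\sum_{j\in A}\langle\hat\theta_j^{(f)}(K),\hat\theta_j^{(f')}(K)\rangle$ has mean $Q_A=\sum_{j\in A}Q_j(K)$ and variance at most*

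$$\frac{2B^2\Gamma_AQ_A}{m}+\frac{B^4\Gamma_A\,\alpha K|A|}{\rho m^2}.$$

**Theorem 1 (FDR control of PLC).** *Under Assumptions 1 and 2, $\mathrm{FDR}_\delta(\hat{\mathcal I}_L)\le q$ for all $n$ and $d$, all slopes and all noise laws. In a $\delta$-separated model, the ordinary FDR is therefore at most $q$.*

### Power Analysis

We now fix $\alpha,R,\rho,q$ and a constant $V$. Everything else may vary with $n$.

**Assumption 3 (Moments and sparsity).** $\mathbb Ey^2\le V$, $\sum_j\beta_j^2\le V$, $\lambda_{\max}(\operatorname{Cov}\mathbf x)\le V$, and $1\le s_L\le s\le n/2$.

**Assumption 4 (Minimum slope).** $n\min_{j\in\mathcal I_L}\beta_j^2/\log(ed/s_L)\to\infty$.

Put $s_*=\max\{1,s_L/(D+1)\}$, $\ell=\log(es/s_L)$ and

$$r_n^2=(n\sqrt{s_*})^{-\gamma}+\frac{s_N}{s}\left(\frac{\sqrt\ell}{n}\right)^{\gamma}.\tag{8}$$

**Theorem 2 (Power of PLC).** *Under Assumptions 1–4, if $\delta/r_n\to\infty$, then $\mathrm{Power}(\hat{\mathcal I}_L)\to1$.*

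**Remark 1.** PLC does not know $s_L$ or $s_N$, and the model need not be $\delta$-separated. For every $D$,

$$r_n\le\sqrt2\,\{\sqrt{\log(en)}/n\}^{2\alpha/(4\alpha+1)},$$

which is polynomially smaller than the separation in Assumption 3 of Wang et al. We need no incoherence condition and no restriction $d<e^n$. In exchange we use the density bound, the known $R$ and the moment bounds, which they do not state.

**Remark 2.** Let $\alpha=2$, let $D$ be bounded, and let $s_N\le s^{5/9}$. Then $r_n\asymp n^{-4/9}s^{-2/9}$, which is $o(n^{-1/2})$ when $s\gg n^{1/4}$. A single nonlinearity of that size cannot be detected, but PLC can certify that few selected variables have one.

### Lower Bound

Let $\mathbf x$ be uniform, so that $D=0$. Let $\mu=0$ and $\varepsilon\sim N(0,1)$. Let $\mathcal M(\delta)$ consist of the $\delta$-separated models satisfying Assumption 2 in which $\beta_j=s^{-1/2}$ for $j\le s$, the other variables are null, and $\sum_j\|h_j\|^2\le1$.

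**Theorem 3 (Optimality).** *Fix $q<q'<1$. There are $c,c'>0$, depending only on $\alpha,R,q,q'$, such that the following holds for all large $n$. Let $s\le\min(d,n^{2/3})$, $0\le s_N<s$ and $s_L=s-s_N$. Suppose that either*

*i) $\delta\le c\,r_n/\log(es)$, or*

*ii) $\delta\le c\,r_n$, and $s_N\le s^{1-\gamma/2}$ or $s_N\ge q's$.*

*Then every procedure with FDR at most $q$ on $\mathcal M(\delta)$ has power at most $1-c'$ in some model of $\mathcal M(\delta)$ with at most $s_N$ nonlinear variables.*

**Remark 3.** These models satisfy Assumption 3 with $V=3$ whenever $s_L\ge1$, and Assumption 4 when $s\log(ed)=o(n)$. For fixed $s$, the rate (8) increases with $s_N$. Theorems 2 and 3 thus apply to the same class, and they match in case ii).

## Conclusion

For a known design with conditional densities bounded below and a known smoothness bound, linear variables can be reported with finite-sample FDR control at a prescribed tolerance. In the setting of Theorem 3, the smallest tolerance compatible with full power is given by (8), apart from a factor of at most $\log(es)$ for intermediate $s_N$. We have not closed that gap. We make no claim about the selected nonlinear set. Our constants are conservative, and we have not evaluated PLC numerically.

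## Appendix: Proofs

### Proof of Proposition 1

i) Take a smooth $\psi\neq0$ orthogonal to $1$ and $\phi$. In a given model, replace every vanishing $h_j$ by $t\psi$. For small $t>0$, Assumption 2 holds and every selection is false. So $\mathbb P_t(\hat{\mathcal I}\ne\emptyset)=\mathrm{FDR}\le q$. As $t\to0$, the law of the data converges in total variation to the given one.

ii) Take $\psi\in C_c^\infty(0,1)$, orthogonal to $1$ and $\phi$, with $|\psi|=1$ outside a set of measure $\epsilon\le1/2$. Such a function is obtained by smoothing the step function with values $1,-1,-1,1$ on the four quarters.

For each active $j$, put $h_j(u)=2\delta\sum_{l\le K}\sigma_{jl}\psi(Ku-l+1)$ with independent random signs $\sigma_{jl}$, and use $N(0,1)$ noise. Then $\|h_j\|\ge\delta$, so $\mathbb P(\hat{\mathcal I}\ne\emptyset)\le q$.

Outside a design event of probability at most $s(n\epsilon+n^2/K)$, the values $h_j(x_{ij})/(2\delta)$ are independent random signs. The data then follow the stated linear model. Let $K\to\infty$ and $\epsilon\to0$. ∎

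### Proof of Lemma 1

Condition on folds 1 and 2. Let $t^*$ be the least $t\ge0$ with $\mathbb P(|\tilde y|>t)\le\rho/2$. Then $\mathbb P(|\tilde y|\ge t^*)\ge\rho/2$. If $\mathcal E$ fails, then $B_0<t^*$, so at most $m\rho/4$ points of fold 3 have $|\tilde y|\ge t^*$. By the binomial Chernoff bound, this has probability at most $e^{-m\rho/16}$. ∎

### Proof of Lemma 2

Condition on $\mathcal F$ and drop the index $j$. Put $f=b\phi+h$ and $M=B_0+R=B/100$. Write $\tilde y=f(x_j)+e$, where $e$ depends only on $(\mathbf x_{-j},\varepsilon)$.

We first bound $b$. By (2) and $w_j\le1/\rho$,

$$\mathbb E\,\mathrm{Leb}\{u:|f(u)+e|>B_0\}\le1/2.$$

So for some value of $e$, we have $|b\phi(u)+e|\le M$ on a set of measure at least $1/2$. This forces $\sqrt3|b|\le2M$, and hence $|b|\le0.012B$ and $\|f\|_\infty\le2M+R$. It follows that $|e|\le3M$ whenever $|\tilde y|\le B_0$, an event of probability at least $1/2$.

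Define $F(t)=B\,\mathbb E\tanh\{(t+e)/B\}$. Then $|F''|\le1/B$, and $a=F'(0)$ satisfies

$$0.49\le\tfrac12\operatorname{sech}^2(0.03)\le a\le1.$$

By (2), $\theta_j(K)=\int_0^1\Phi_K\,(F\circ f)$. Taylor's theorem gives $F\circ f=F(0)+ab\phi+ah+g$, with $|g|\le(b^2\phi^2+h^2)/B$. Since $\|\phi^2\|\le1.5$ and $\|h\|_\infty\le0.01B$,

$$\|g\|\le1.5\,b^2/B+0.01\|h\|.\tag{9}$$

i) We have $|\theta_j(K)|\le\sqrt{\delta/B}\,|b|+\|h\|+\|g\|$. Apply (9) and the Cauchy–Schwarz inequality.

ii) By (5), $\|P_{K(t)}h\|\ge(\sqrt3/2)\|h\|$. By (9), $\|g\|\le0.31\|h\|$. The coordinates of $\theta_j$ after the first therefore have norm at least $(0.49\cdot0.866-0.31)\|h\|\ge0.1\|h\|$.

iii) By ii), we may assume $b^2>B\|h\|/5\ge B\delta/5$. Then $\|h\|\le0.06|b|$, and (9) gives $\|g\|\le0.02|b|$. The squared first coordinate of $\theta_j$ is at least $(\delta/B)(0.47b)^2\ge0.04\,\delta^2$. ∎

### Proof of Lemma 3

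Let $a_j\in L^2[0,1]$ have integral zero. By (2), $w_ja_j(x_j)$ has second moment at most $\|a_j\|^2/\rho$. If $j\neq l$ are not adjacent, then $w_la_l(x_l)$ does not depend on $x_j$, and (2) shows that the two variables are orthogonal. Bounding the remaining cross terms by $2|ab|\le a^2+b^2$ gives

$$\mathbb E\Big\{\sum_{j\in A}w_ja_j(x_j)\Big\}^2\le\Gamma_A\sum_{j\in A}\|a_j\|^2.$$

Let $\theta$ and $\Sigma$ be the mean and covariance of $(z\,w_j\Phi_K(x_j))_{j\in A}$. Since $|z|\le B$ and $\delta\le B$, we have $\|\Sigma\|_{\rm op}\le B^2\Gamma_A$ and $\operatorname{tr}\Sigma\le B^2\alpha K|A|/\rho$. The inner product of two independent averages has mean $|\theta|^2$ and variance $2\theta^\top\Sigma\theta/m+\operatorname{tr}(\Sigma^2)/m^2$. ∎

### Proof of Theorem 1

We may assume $e^{-m\rho/16}\le q/4$.

Let $j\in\mathcal I_O$. By (2), $\sqrt mZ_j$ is a sum of $m$ independent centered variables in $[-1,1]$. Hoeffding's lemma gives $\mathbb Ee^{tZ_j}\le e^{t^2/2}$. Integrating over $t\sim N(0,1/2)$ gives $\mathbb EE_j\le1$. By (6),

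$$\mathbb E\frac{|\hat{\mathcal I}_L\cap\mathcal I_O|}{|\hat{\mathcal I}_L|\vee1}\le\frac q{4d}\sum_{j\in\mathcal I_O}\mathbb EE_j\le\frac q4.$$

Next condition on folds 1–5, which determine every $A_k$. Write $Q_{A_k}=\sum_{j\in A_k}Q_j(K(\delta))$. Lemma 3, Chebyshev's inequality and $\sqrt{2ab}\le a/2+b$ show that

$$\Big|\sum_{j\in A_k}U_j-Q_{A_k}\Big|\le\tfrac12Q_{A_k}+\Delta_k\tag{10}$$

with probability at least $1-\omega_k$. Since $\sum_k\omega_k\le q/4$, the event $\mathcal E$ and all the inequalities (10) hold together with probability at least $1-q/2$.

In that case, Lemma 2(iii) and (7) give, for every certified set,

$$\frac{\delta^2}{100}|A_k\cap\mathcal N_\delta|\le Q_{A_k}\le2\Big(\sum_{j\in A_k}U_j+\Delta_k\Big)\le\frac{\delta^2}{100}\cdot\frac q4|A_k|.$$

Therefore $\mathrm{FDR}_\delta\le q/4+q/2+q/4=q$. ∎

### Proof of Theorem 2

Constants $c,C>0$ may change from line to line, and $n$ is large.

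**Step 1: activity.** For $j\in\mathcal I_L$, let $F(t)=\mathbb E\tanh\{t+y-\beta_j\phi(x_j)\}$. We have $|\beta_j\phi|\le\sqrt{3V}$ and $\mathbb P(|y|\le\sqrt{2V})\ge1/2$. So $F'\ge c$ on $[-\sqrt{3V},\sqrt{3V}]$. By (2), $|\mathbb EZ_j|\ge2\zeta$, where $\zeta=c\sqrt n\min_{\mathcal I_L}|\beta_j|$. Assumption 4 gives $\zeta^2/\log(ed/s_L)\to\infty$.

Since $\operatorname{Var}Z_j\le1$, the set $G=\{j\in\mathcal I_L:|Z_j|\ge\zeta\}$ has size $(1-o_P(1))s_L$. Its members satisfy $E_j\ge8d/(qs_L)$. The expected number of null indices with $|Z_j|\ge\zeta$ is at most $2de^{-\zeta^2/2}=o(s_L)$. As $s\le n/2$, we have $G\subseteq\hat S$ with probability tending to one.

**Step 2: slopes and scale.** By (2), $\mathbb E[y\,w_j\phi(x_j)]=\beta_j$. Also $\mathbb E|y-y^\circ|\le V/\sqrt m$. So, given fold 1, each $\hat\beta_j$ with $j\in\hat S$ has bias $O(n^{-1/2})$, variance $O(n^{-1})$ and summands bounded by $C\sqrt n$.

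Since $|\hat S|\le n$, we get $\sum_{\hat S}b_j^2=O_P(1)$. Bernstein's inequality and a union bound give

$$\max_{j\in\hat S}|b_j|\le Cn^{-1/2}\log n\tag{11}$$

with probability tending to one. Given folds 1 and 2, the second moment of $\tilde y$ is at most $2V+24V\sum_j\hat\beta_j^2=O_P(1)$. Since $B_0^2\le(4/\rho)\mathbb P_3\tilde y^2$, we obtain $B=O_P(1)$.

It therefore suffices to fix an arbitrary $\bar B$ and work on the $\mathcal F$-measurable event where $\mathcal E$, (11) and $B\le\bar B$ hold. Constants may now depend on $\bar B$. We have $B\ge100R$ and $n^{-3/4}\le r_n\le\delta\le R$. Lemma 2(i) then gives, for all $K$ and all $j\in\hat S$,

$$Q_j(K)\le5\|h_j\|^2+\xi_n,\qquad \xi_n=C\Big(\frac{\delta\log^2n}{n}+\frac{\log^4n}{n^2}\Big)=o(\delta^2\wedge n^{-\gamma}).\tag{12}$$

**Step 3: a level that keeps the linear variables.** Let $\kappa=\min\{(\delta/r_n)^{1/2},\log n\}$. Let $k$ be the least integer with $2^k\ge\kappa\ell^{\gamma/4}$. Then $k\to\infty$, and $k\le\bar k$ because $\ell\le\log(en)$.

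Write $\tau=\tau_k$ and $K=K(\tau)\le C\tau^{-1/\alpha}$. Using $2+1/(2\alpha)=2/\gamma$, we get

$$\frac{\sqrt{K\ell}}{n\tau^2}\le C\kappa^{-2/\gamma}\to0,\qquad \frac{s_N}{s}\tau^2\le4\kappa^2r_n^2=o(\delta^2).\tag{13}$$

For $j\in\mathcal I_L\cap\hat S$, Lemma 3, (12) and (13) give

$$\mathbb P(j\notin C_k\mid\mathcal F)\le C\sum_{l\ge k}\tau_l^{-4}\Big(\frac{\xi_n}n+\frac K{n^2}\Big)\to0.$$

So $|G\cap C_k|=(1-o_P(1))s_L$. Once its size is at least $s_L/2$, this set satisfies (6) and is contained in $A_k$. Hence

$$|A_k\cap\mathcal I_L|=(1-o_P(1))s_L.\tag{14}$$

**Step 4: the nonlinearity that survives screening.** We use the following form of Talagrand's inequality (Bousquet 2002). Let $\eta$ be the average of $m$ i.i.d. centered vectors with norm at most $L$ and covariance at most $\sigma^2I$. Then, with probability at least $1-e^{-v}$,

$$|\eta|\le C\big(\mathbb E|\eta|+\sigma\sqrt{v/m}+Lv/m\big).$$

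Let $j\in\hat S$ have $\lambda=\|h_j\|^2/\tau^2\ge1$. By (11) and Lemma 2(ii), $Q=Q_j(K)\ge\lambda\tau^2/100$. So $j\in C_k$ requires $T_j(\tau)\le Q/2$.

Put $v=\ell+\log\lambda$. Then $v\le\ell\lambda$ and $v\le C\log n$, so $Kv\le m$ and $v^2\le m$. With $\eta_f=\hat\theta_j^{(f)}(K)-\theta_j(K)$,

$$T_j(\tau)-Q=\langle\theta_j,\eta_4\rangle+\langle\theta_j+\eta_4,\eta_5\rangle.$$

Here $L\le C\sqrt K$, $\sigma\le C$ and $\mathbb E|\eta_4|\le C\sqrt{K/n}$. Thus $|\eta_4|\le C\sqrt{(K+v)/n}$ with probability at least $1-e^{-v}$. For a fixed vector $a$, Bernstein's inequality gives $|\langle a,\eta_f\rangle|\le C|a|\sqrt{v/n}$ with probability at least $1-2e^{-v}$.

Apply this to both inner products, conditioning on fold 4 for the second. With probability at least $1-5e^{-v}$,

$$|T_j(\tau)-Q|\le C\Big(\sqrt{Qv/n}+\frac{\sqrt{Kv}}n+\frac vn\Big)=o(Q).$$

The last step is uniform in $j$, by (13) and $v/(nQ)\le Cn^{\gamma-1}\log n$. Hence $\mathbb P(j\in C_k\mid\mathcal F)\le5e^{-\ell}/\lambda$, and

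$$\mathbb E\Big[\sum_{j\in C_k:\,\|h_j\|\ge\tau}\|h_j\|^2\,\Big|\,\mathcal F\Big]\le5s_N\tau^2e^{-\ell}\le2s_L\frac{s_N}s\tau^2.$$

The other members of $A_k$ contribute at most $\tau^2|A_k\cap\mathcal I_N|$ to $\sum_{A_k}\|h_j\|^2$. By (14), with probability tending to one,

$$\frac{|A_k\cap\mathcal I_N|}{|A_k|}\le\frac{s_N}{s_N+s_L/2}\le\frac{2s_N}s.$$

Together with (12) and (13), these bounds give $Q_{A_k}=o_P(|A_k|\delta^2)$.

**Step 5: certification.** Put $r_*^2=(n\sqrt{s_*})^{-\gamma}$. When $|A_k|\ge s_L/2$, we have $\Gamma_{A_k}/|A_k|\le C/s_*$. Therefore

$$\frac{\Delta_k}{|A_k|\delta^2}\le Ck^2\frac{\sqrt{K(\delta)}}{n\sqrt{s_*}\,\delta^2}\le Ck^2(r_*/\delta)^{2/\gamma}.$$

If $s_N\le s_L$, then $\ell$ is bounded. Otherwise $s_N/s\ge1/2$. In both cases (8) gives $r_n\ge c\ell^{\gamma/4}r_*$. So $\delta/r_*\ge c\kappa^2\ell^{\gamma/4}\ge c2^k$, and the last display tends to zero.

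Since $\omega_k\to0$, (10) and Step 4 show that (7) holds with probability tending to one. The sets are nested, so then $\hat{\mathcal I}_L\supseteq A_k$. The theorem follows from (14) and bounded convergence. ∎

### Proof of Theorem 3

Fix $\epsilon>0$ with $4\epsilon<1-q$ and $(1-3\epsilon)q'>q+\epsilon$. Suppose a procedure has FDR at most $q$ on $\mathcal M(\delta)$, and power above $1-\epsilon/2$ whenever at most $s_N$ variables are nonlinear. We may assume that it selects only from $\{1,\dots,s\}$, since deleting null selections cannot increase the false discovery proportion.

**Reduction to a sequence model.** Take $\psi\in C_c^\infty(0,1)$ of norm one, orthogonal to $1$ and $\phi$. Put $\psi_{Kl}(t)=\sqrt K\psi(Kt-l+1)$. Given $M\in[\epsilon s^{-1/2},\sqrt{\log(es)}]$, let $K=\lfloor c_0(n/M)^{2/(4\alpha+1)}\rfloor$. For $u_j\in[0,M]$ and independent random signs $\sigma_{jl}$, set

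$$h_j=\sqrt{\frac{v_j}{2n}}\sum_{l\le K}\sigma_{jl}\psi_{Kl},\qquad v_j=u_j\sqrt{2/K}.$$

Then $\|h_j\|^2=u_j\sqrt{K/2}/n\asymp(u_j/M)(M/n)^\gamma$. Also $\|h_j^{(\alpha)}\|\le CK^\alpha\|h_j\|$ and $\|h_j\|_\infty\le C\|h_j\|$. For small $c_0$ and large $n$, Assumption 2 holds and $\sum_j\|h_j\|^2\le1$. So every $\mathbf u\in(\{0\}\cup[u_0,M])^s$ gives models in $\mathcal M(\delta)$, provided that

$$\delta^2\le c_1(u_0/M)(M/n)^\gamma.\tag{15}$$

Let $\Psi$ be the $n\times sK$ matrix with entries $\psi_{Kl}(x_{ij})$. Its rows are independent, have identity second moment matrix, and have squared norm at most $L=\|\psi\|_\infty^2sK=O(n^{26/27})$. For such rows, the matrix Chernoff inequality (Tropp 2012) gives

$$\mathbb P(\|\Psi\|_{\rm op}^2>2n)\le sK(e/4)^{n/L}\to0.$$

Suppose we observe only $W_{jl}=\sqrt{v_j}\sigma_{jl}+N(0,1)$, with independent errors. We can draw the design ourselves. When $\|\Psi\|_{\rm op}^2\le2n$, the known linear part plus

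$$\Psi W/\sqrt{2n}+\{I-\Psi\Psi^\top/(2n)\}^{1/2}N(0,I)$$

has exactly the law of the response vector.

Under (15), we thus obtain a rule based on $W$ with FDR at most $q+\epsilon$. Its power is at least $1-\epsilon$ whenever at most $s_N$ of the $u_j$ are nonzero. Variable $j$ is linear exactly when $u_j=0$.

Let $\mathsf P_u$ be the law of $W_j=(W_{jl})_l$ when $u_j=u$. Its likelihood ratio against $\mathsf P_0$ is $L_u=\prod_le^{-v/2}\cosh(\sqrt vW_{jl})$, where $v=u\sqrt{2/K}$. The series of $\cosh\sqrt t$ is dominated coefficientwise by that of $e^{t/2}$. Hence

$$\mathbb E_0L_uL_{u'}=\cosh^K(\sqrt{vv'})=\sum_{i\ge0}a_i(uu')^i,\qquad0\le a_i\le1/i!.\tag{16}$$

From $\operatorname{sech}t\le1-t^2/2+t^4/4$, we also get $\mathbb E_0L_u^{-1}\le e^{3u^2/2}$. We now derive contradictions for three ranges of $\delta$.

**(a) The pooled term.** Take $u_0=M=\epsilon/\sqrt{s_L}$. If every $u_j=M$, the selection is nonempty with probability at most $q+\epsilon$. Now set $s_L$ coordinates to zero. By (16), the two laws have $\chi^2$ divergence at most $e^{\epsilon^2}-1$, and hence total variation distance at most $\epsilon$. So the power is at most $q+2\epsilon<1-\epsilon$. This excludes $\delta^2\le c(n\sqrt{s_L})^{-\gamma}$.

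**(b) The case $s_N\ge q's$.** Put $N=\lfloor s/s_L\rfloor$. Choose $N_0\ge2$ so that $\sqrt N/(N-1)\le\epsilon^2/2$ whenever $N>N_0$.

If $N\le N_0$, take $u_0=M=\epsilon$ and symmetrize the rule by a random permutation. In a configuration with $s_L$ zeros, each zero is selected with probability at least $1-\epsilon$. Swapping a zero with a nonzero coordinate changes the law by at most $2\epsilon$ in total variation. So each nonzero coordinate is selected with probability at least $1-3\epsilon$. The FDR is then at least $(1-3\epsilon)s_N/s>q+\epsilon$, a contradiction.

If $N>N_0$, take $u_0=M=\sqrt{(\log N)/5}$. Form $s_L$ disjoint blocks of size $N$. Place one zero uniformly and independently in each block, and set all other coordinates to $M$. Let $\pi_j$ be the posterior probability that $u_j=0$. Within a block, $\pi_j$ is proportional to $L_M(W_j)^{-1}$.

Let $j_0$ be the position of a block's zero. The inequality between arithmetic and harmonic means gives

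$$\mathbb E\sum_{j\in\text{block}}\pi_j^2=\mathbb E\pi_{j_0}\le\frac{\mathbb E_0L_M^{-1}\cdot\mathbb E_0L_M^2}{N-1}\le\frac{e^{5M^2/2}}{N-1}\le\frac{\epsilon^2}2.$$

On the event $\mathcal A=\{|\hat{\mathcal I}|\ge s_L/2\}$, the posterior mean proportion of correct selections is at most $(2\sum_j\pi_j^2/s_L)^{1/2}$, by the Cauchy–Schwarz inequality. This bound has expectation at most $\epsilon$. FDR control therefore gives $\mathbb P(\mathcal A)\le q+2\epsilon$. The average power is then at most $(1+q+2\epsilon)/2<1-\epsilon$, again a contradiction.

In both cases $M^2\asymp\ell$, so this excludes $\delta^2\le c(\sqrt\ell/n)^\gamma$.

**(c) General $s_N\ge1$.** We match moments with Chebyshev polynomials, following the method of Lepski, Nemirovski, and Spokoiny (1999) and Wu and Yang (2019). For a large constant $C_1\ge e^2$, put

$$p=s_N/s,\qquad M^2=\log(es),\qquad J=\lceil C_1M^2\rceil,\qquad u_0=\frac{\epsilon pM}{4J^2}.$$

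Let $t_0,\dots,t_J$ be the extreme points of the degree-$J$ Chebyshev polynomial transplanted to $[u_0,M]$. Let $\lambda_i$ be the Lagrange weights, so that $P(0)=\sum_i\lambda_iP(t_i)$ for every polynomial $P$ of degree at most $J$. They sum to one and alternate in sign. Taking $P$ to be the Chebyshev polynomial gives

$$\sum_i|\lambda_i|=\cosh\big(2J\operatorname{artanh}\sqrt{u_0/M}\big)\le1+2\epsilon p.$$

So $a=\sum_i\lambda_i^-\le\epsilon p$. Let $\nu_0$ put mass $\lambda_i^+/(1+a)$ at $t_i$. Let $\nu_1$ put mass $\lambda_i^-/(1+a)$ at $t_i$ and mass $1/(1+a)$ at zero. These probability measures have the same first $J$ moments. By (16),

$$\mathbb E_0\Big(\int L_u\,d(\nu_0-\nu_1)(u)\Big)^2\le\sum_{i>J}\frac{M^{2i}}{i!}\le e^{-J}.$$

The laws of $W$ under the two product priors are therefore within $se^{-J/2}\le\epsilon$ in total variation.

Under $\nu_0^{\otimes s}$ every selection is false, so the selection is nonempty with probability at most $q+\epsilon$. Under $\nu_1^{\otimes s}$, Markov's inequality shows that at most $s_N$ coordinates are nonzero with probability at least $1-\epsilon$. So the selection is nonempty with probability at least $(1-\epsilon)^2>q+2\epsilon$, a contradiction. By (15), this excludes

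$$\delta^2\le\frac{c}{\log^2(es)}\cdot\frac{s_N}s\Big(\frac{\sqrt{\log(es)}}n\Big)^\gamma.$$

Since $\ell\le\log(es)$, (a) and (c) prove case i). If $s_N\le s^{1-\gamma/2}$, then $\ell$ is bounded and the first term of (8) dominates up to a constant, so (a) suffices. If $s_N\ge q's$, then (a) and (b) suffice. This proves case ii), with $c'=\epsilon/2$ throughout. ∎
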